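\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Vu}{V_{\rm u}}

\title{When Is Uniform Status Updating Optimal?\\
Energy Harvesting with Random Delays, Losses and No Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a sensor with Poisson energy arrivals and an infinite battery. Its status updates suffer i.i.d.\ delays, may arrive out of order, and may be lost, and it receives no feedback. We ask when best-effort uniform (BU) updating minimizes the Age of Information (AoI) among all policies, online or offline. If nothing is lost and the delay has an increasing failure rate, we prove that BU minimizes the long-term probability that the AoI exceeds any given deadline, and hence the average AoI and all its moments. These delay laws are exactly those for which this property holds and survives conditioning and truncation of the delay. If updates can be lost and the delay of a delivered update has finite moments of all orders, BU is optimal for all deadlines and harvesting rates if and only if that delay is constant. For the average AoI alone, BU remains optimal for every loss probability and every delay law whose range is at most $\sqrt{15}-3\approx0.873$ times the mean time between energy arrivals, and this constant cannot be increased. The main tool is a convex-order inequality for sums of translates of a convex function.
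\end{abstract}

\section{Introduction}

An energy harvesting (EH) sensor can transmit only as often as its environment allows. The simplest such sensors also have no receiver, so they never learn whether or when a message was delivered. Their only freedom is the placement of a limited number of transmissions in time.

The Age of Information (AoI), which is the time since the freshest received update was generated, measures the quality of this placement~\cite{kaul}. For channels with random delay, optimal sampling has mostly been studied under feedback, with the source reacting to acknowledgments~\cite{lazy,sun,pan,early}. The standard model of a network in which updates travel independently and overtake each other is the infinite-server system, analyzed for Poisson updates in~\cite{kam13,kam16}. Its average AoI under renewal updates is given in~\cite{talak}, which asks in several queueing models whether determinacy minimizes the AoI.

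For an EH source with an infinite battery and a perfect channel, Wu, Yang and Wu~\cite{wu} showed that {\it best-effort uniform} (BU) updating is optimal. Feng and Yang~\cite{feng,fengj} proved that, among online policies whose updating epochs have finite means, BU still minimizes the average AoI when updates are lost independently and there is no feedback. The unit-battery case is studied in~\cite{arafa}. In these works delivery is instantaneous. Equidistant sampling in a slotted system is studied in~\cite{banerjee}, and open-loop choices of blocklength in~\cite{wegener}. To our knowledge, the best open-loop schedule for the infinite-server system has not been determined, even for exponential delays.

Reordering makes this problem different from the instantaneous one. The destination keeps the best of several updates in flight, and a minimum is concave, so irregular spacing brings a benefit as well as a cost. The AoI is then not a convex function of the updating epochs. The convexity arguments behind~\cite{feng}, and behind the classical optimality of regular arrivals~\cite{hajek}, do not apply, and their conclusion can be false.

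In this paper, we keep the Poisson energy arrivals of rate $\lambda$, the infinite battery and the absence of feedback from~\cite{feng}, and add i.i.d.\ delays. We prove the following, with optimality taken over all online and offline policies.
\begin{itemize}
\item Without losses, if the delay has an increasing failure rate (IFR), BU minimizes the entire long-term distribution of the AoI (Theorem~\ref{thm:ifr}). IFR is the largest class with this property that is closed under conditioning and truncation (Theorem~\ref{thm:char}).
\item With losses, and a delay that has finite moments of all orders, BU has this property at every harvesting rate if and only if the delay is constant (Theorem~\ref{thm:lossy}). Thus losses alone, or a nonconstant IFR delay alone, preserve it, but the two together do not.
\item For any loss probability, BU minimizes the average AoI if the delay varies within an interval of length at most $(\sqrt{15}-3)/\lambda$ (Theorem~\ref{thm:jitter}). The constant is best possible (Theorem~\ref{thm:sharp}). The result of~\cite{feng} is the case of zero delay.
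\item For every law of delays and losses, the average AoI of BU is within $1/(2\lambda)$ of the optimum (Theorem~\ref{thm:gap}).
\end{itemize}

The first result rests on Lemma~\ref{lem:cx}, which says that equal spacing minimizes a sum of translates of a convex function in the convex order. Its closest predecessors are the optimality of equal spacing for convex pair energies~\cite{ventevogel}, whose Jensen argument is the last step of our proof, and for the extreme value of a sum of translates~\cite{hks,fnr}. To reach all convex functionals, we first spread out the crowded updates by an isotonic regression~\cite{bbbb}.

\section{System Model and Problem Formulation}

Energy arrives in units according to a Poisson process $E(t)$ of rate $\lambda$. It is stored in an infinite battery that initially holds $E_0$ units, and each update costs one unit. The sensor generates and sends updates at epochs $0<l_1\le l_2\le\cdots$. The number $M(t)$ of updates in $(0,t]$ must satisfy
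\begin{equation}\label{eq:energy}
M(t)\le E_0+E(t),\qquad t\ge0 .
\end{equation}

Update $n$ is received at time $l_n+D_n$. The $D_n$ are i.i.d.\ copies of a random variable $D\in[0,\infty]$, and $D_n=\infty$ means that the update is lost. Let $p=\Pb[D<\infty]>0$ and $q=1-p$, and let $D^0$ have the law of $D$ given $D<\infty$. For real $y$, put
\[
F(y)=\Pb[D\le y],\qquad \Fb(y)=1-F(y),\qquad \Lambda(y)=-\ln \Fb(y)\in[0,\infty].
\]

\begin{Definition}[IFR Delay]
$D$ is IFR if $\Lambda$ is convex on $\mathbb{R}$.
\end{Definition}

An IFR delay has $p=1$. Constants and all laws with a log-concave density are IFR, among them the shifted exponential, uniform, Erlang and truncated normal laws. Sums and minima of independent IFR variables are IFR~\cite{bp}, so the class also covers series-parallel networks of independent IFR links.

A {\it policy} $\pi$ is any random sequence $\{l_n\}$ that satisfies (\ref{eq:energy}) and that, together with the energy arrivals, is independent of $\{D_n\}$. The independence expresses the lack of feedback. The set $\Pi$ of policies includes randomized policies and offline policies that know all energy arrivals in advance. The AoI is
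\[
A(t)=t-\max\big(\{0\}\cup\{l_n:\ l_n+D_n\le t\}\big).
\]

A {\it penalty} is a nondecreasing, left-continuous function $g$ on $[0,\infty)$ with $g(0)=0$ and at most polynomial growth. The problem is
\begin{equation}\label{eq:opt}
\min_{\pi\in\Pi}\ J_g(\pi),\qquad J_g(\pi):=\limsup_{T\to\infty}\frac1T\int_0^T\Eb[g(A(t))]\,dt .
\end{equation}
The penalty $g(a)=a$ gives the average AoI, and $g(a)=\ind\{a>s\}$ gives the violation probability of the deadline $s$. The time average in (\ref{eq:opt}) equals $\int V_T(s)\,dg(s)$, where
\[
V_T(s):=\frac1T\int_0^T\Pb[A(t)>s]\,dt .
\]

We will bound $J_g$ from below by working with periodic schedules that ignore the battery, and then attain the bounds online.

\section{Lower Bounds}

\subsection{Reduction to Periodic Schedules}

\begin{Definition}[Periodic Schedule]
A periodic schedule is a deterministic nondecreasing sequence $\{l_n\}_{n\in\mathbb{Z}}$ with $l_{n+N}=l_n+P$ for some $N\ge1$ and $P>0$. Its rate is $N/P$ and its gaps are $x_n=l_{n+1}-l_n$. It is uniform if all gaps are equal.
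\end{Definition}

Let $\tau(a)=\inf\{l_n+D_n:\ l_n\ge a\}$ be the first time at which the destination holds an update generated at or after $a$. The AoI at time $a+s$ exceeds $s$ exactly when $\tau(a)>a+s$. So the violation probability of a periodic schedule is
\begin{equation}\label{eq:V}
V(s)=\frac1P\int_0^P\Pb[\tau(a)-a>s]\,da=\frac1P\int_0^P\prod_{l_n>a}\Fb(a+s-l_n)\,da ,
\end{equation}
and its average AoI is $\int_0^\infty V(s)\,ds$. For the uniform schedule of rate $\lambda$, these quantities are
\begin{equation}\label{eq:Vu}
\Vu(s)=\int_0^1\prod_{j\ge0}\Fb\Big(s-\frac{u+j}{\lambda}\Big)du,\qquad
\Delta_{\rm u}=\frac1{2\lambda}+\Eb\Big[\min_{j\ge0}\Big(\frac j\lambda+D_j\Big)\Big].
\end{equation}

\begin{Lemma}\label{lem:reduce}
Let $V_*(s)$ be the infimum of $V(s)$ over periodic schedules of rate $\lambda$. Then $J_g(\pi)\ge\int V_*(s)\,dg(s)$ for every $\pi\in\Pi$ and every penalty $g$.
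\end{Lemma}
\begin{Proof}
Fix $T>s$ and condition on $\{l_n\}$. Put $N=\max(M(T),\lceil\lambda T\rceil)$ and $P=N/\lambda\ge T$. Take the updates in $(0,T]$, add $N-M(T)$ more in $(0,P]$, and repeat the pattern with period $P$. At a time in $(s,T]$, the violation probability depends only on the updates in $(0,T]$, and the added updates can only lower it. The remaining times in $(0,P]$ have measure $s+P-T$. Hence
\[
\int_0^T\Pb\big[A(t)>s\mid\{l_n\}\big]\,dt\ \ge\ TV_*(s)-s-(P-T).
\]
By (\ref{eq:energy}), $\Eb[P-T]=O(\sqrt T)$. Thus $\liminf_TV_T(s)\ge V_*(s)$, and Fatou's lemma completes the proof.
\end{Proof}

\subsection{Delays with Increasing Failure Rate}

\begin{Lemma}\label{lem:cx}
Let $f:(0,\infty)\to[0,\infty)$ be bounded, convex, and zero for large arguments. Let $\{l_n\}$ be a periodic schedule with $P=N$, and put
\[
H(a)=\sum_{l_n>a}f(l_n-a),\qquad H_{\rm u}(u)=\sum_{j\ge0}f(u+j).
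\]
Then, for every convex $\varphi:\mathbb{R}\to\mathbb{R}$,
\[
\frac1N\int_0^N\varphi(H(a))\,da\ \ge\ \int_0^1\varphi(H_{\rm u}(u))\,du .
\]
\end{Lemma}
\begin{Proof}
Both $H$ and $H_{\rm u}$ are bounded and have mean $\int_0^\infty f$. On a compact interval, $\varphi$ is a uniform limit of convex piecewise linear functions. It therefore suffices to treat $\varphi(y)=(y-c)^+$.

The function $f$ is nonincreasing, and so is $H_{\rm u}$. Hence $\int_0^1(H_{\rm u}-c)^+=\int_0^\theta(H_{\rm u}-c)$ for some $\theta\in[0,1]$. The case $\theta=0$ is trivial, and $\theta=1$ follows from the equality of the means. For $0<\theta<1$ we will construct an $N$-periodic set $\Omega$, of measure $\theta N$ per period, such that
\begin{equation}\label{eq:goal}
\int_{\Omega\cap[0,N)}H(a)\,da\ \ge\ N\int_0^\theta H_{\rm u}(u)\,du .
\end{equation}
The lemma then follows from $(H-c)^+\ge(H-c)\ind_\Omega$.

{\it Step 1: spreading the updates.} Let $\{z_n\}$ minimize $\frac12\sum_{n=1}^N(z_n-l_n)^2$ subject to $z_{n+N}=z_n+N$ and $z_{n+1}-z_n\ge\theta$ for all $n$. The KKT conditions give $N$-periodic multipliers $\nu_n\ge0$ with
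\[
l_n-z_n=\nu_n-\nu_{n-1},\qquad \nu_n=0\ \text{ whenever }\ z_{n+1}-z_n>\theta .
\]
Since $\theta<1$, some gap of $\{z_n\}$ exceeds $\theta$ in every period. Cutting at all such gaps divides the indices into finite blocks. For a block $\{i,\ldots,k\}$ we have $\nu_{i-1}=\nu_k=0$, and therefore
\begin{equation}\label{eq:inside}
z_i\le l_i\le\cdots\le l_k\le z_k .
\end{equation}
Let $\Omega$ be the union of the disjoint intervals $(z_n-\theta,z_n]$. The intervals of the block $\{i,\ldots,k\}$ fill $(z_i-\theta,z_k]$.

{\it Step 2: comparing $\{l_n\}$ with $\{z_n\}$.} Define the $N$-periodic function $\Phi(y)=\int_{a<y}f(y-a)\ind_\Omega(a)\,da$. By periodicity, the left side of (\ref{eq:goal}) equals $\sum_{n=1}^N\Phi(l_n)$. For $y\in(z_i-\theta,z_k]$,
\[
\Phi(y)=\int_0^\infty f(u)\,du-\int_{a\le z_i-\theta,\ a\notin\Omega}f(y-a)\,da .
\]
The last domain of integration does not depend on $y$, so $\Phi$ is concave on $(z_i-\theta,z_k]$. Its left derivative $\Phi'$ is finite there, because the right side is finite and concave for all $y>z_i-\theta$. By (\ref{eq:inside}) and summation by parts,
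\[
\sum_{n=i}^k\big[\Phi(l_n)-\Phi(z_n)\big]\ \ge\ \sum_{n=i}^k\Phi'(l_n)(\nu_n-\nu_{n-1})
=\sum_{n=i}^{k-1}\nu_n\big[\Phi'(l_n)-\Phi'(l_{n+1})\big]\ \ge\ 0 .
\]
Summing over the blocks of one period gives $\sum_{n=1}^N\Phi(l_n)\ge\sum_{n=1}^N\Phi(z_n)$.

{\it Step 3: comparing $\{z_n\}$ with the uniform schedule.} For $0<u<\theta$, the points of $\{z_m\}$ to the right of $z_n-u$ are exactly $z_n,z_{n+1},\ldots$. Hence
\[
\sum_{n=1}^N\Phi(z_n)=\int_0^\theta\sum_{j\ge0}\sum_{n=1}^Nf(u+z_{n+j}-z_n)\,du\ \ge\ N\int_0^\theta\sum_{j\ge0}f(u+j)\,du ,
\]
by Jensen's inequality and $\sum_{n=1}^N(z_{n+j}-z_n)=jN$. This proves (\ref{eq:goal}).
\end{Proof}

\begin{Lemma}\label{lem:ifr}
If $\Lambda$ is convex on $(-\infty,s)$, then $V_*(s)=\Vu(s)$.
\end{Lemma}
\begin{Proof}
Rescale time so that $\lambda=1$. For $y<s$ put $\Lambda_k(y)=\inf_{y'\le y}[\Lambda(y')+k(y-y')]$. This function is convex, nondecreasing and $k$-Lipschitz, and it vanishes for $y<0$. As $k\to\infty$ it increases to $\Lambda(y^-)$, which equals $\Lambda(y)$ outside a countable set. Lemma~\ref{lem:cx} with $f(u)=\Lambda_k(s-u)$ and $\varphi(y)=e^{-y}$ gives $V(s)\ge\Vu(s)$ with $e^{-\Lambda_k}$ in place of $\Fb$ in (\ref{eq:V}) and (\ref{eq:Vu}). Let $k\to\infty$ and use bounded convergence.
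\end{Proof}

\subsection{Losses Together with Bounded Delay Variation}

We next bound the average AoI when updates may be lost. For a periodic schedule, define
\begin{equation}\label{eq:y}
y_n=\sum_{j\ge1}q^{j-1}x_{n-j},\qquad v_n=y_n-\frac1p ,
\end{equation}
so that $y_{n+1}=qy_n+x_n$ and $v_{n+1}=qv_n+x_n-1$. Also let
\[
\omega_n=\Eb\Big[\Big(l_n+D_n-\min_{m>n}(l_m+D_m)\Big)^+\ \Big|\ D_n<\infty\Big]
\]
be the expected time by which update $n$ is overtaken. The next identity separates the cost of irregular spacing from its benefit.

\begin{Lemma}\label{lem:area}
If $\Eb[D^0]<\infty$, every periodic schedule, of any rate, satisfies
\begin{equation}\label{eq:area}
\int_0^P\Eb[\tau(a)-a]\,da=\frac{2-p}{2p}(2P-N)+P\,\Eb[D^0]+p\sum_{n=1}^N\Big[\frac{1+q}2v_n^2-y_n\omega_n\Big].
\end{equation}
\end{Lemma}
\begin{Proof}
Let $X_n=l_n-l_m$, where $m<n$ is the largest index of an update that is not lost. Then $\Eb[X_n]=y_n$, and $X_n$ is independent of $D_n,D_{n+1},\ldots$. If update $n$ is not lost, then $\tau(a)=\min_{m\ge n}(l_m+D_m)$ for $a\in(l_n-X_n,l_n]$, and these intervals partition the line. By periodicity, the left side of (\ref{eq:area}) equals
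\[
p\sum_{n=1}^N\Big[\tfrac12\Eb[X_n^2]+y_n\big(\Eb[D^0]-\omega_n\big)\Big].
\]
Since $X_{n+1}=x_n+X_n\ind\{D_n=\infty\}$, we have $\Eb[X_{n+1}^2]=y_{n+1}^2-q^2y_n^2+q\Eb[X_n^2]$. Summing over a period gives $p\sum\Eb[X_n^2]=p(1+q)\sum y_n^2$. In the same way $p\sum y_n=P$, so $\sum y_n^2=\sum v_n^2+(2P-N)/p^2$. Substitution gives (\ref{eq:area}).
\end{Proof}

\begin{Lemma}\label{lem:window}
Let $L=\sqrt{15}-3$ and $\rho=1-p/4$. Every periodic schedule satisfies
\begin{equation}\label{eq:window}
\sum_{n=1}^Npy_n\sum_{j\ge1}\rho^{j-1}\big(L-(l_{n+j}-l_n)\big)^+\ \le\ 2(1+q)\sum_{n=1}^Nv_n^2 .
\end{equation}
\end{Lemma}

Lemma~\ref{lem:window} is proved in the Appendix.

\begin{Lemma}\label{lem:jitter}
If $D^0$ takes values in an interval of length $(\sqrt{15}-3)/\lambda$, then the average AoI of every $\pi\in\Pi$ is at least $\frac{2-p}{2p\lambda}+\Eb[D^0]$.
\end{Lemma}
\begin{Proof}
Rescale time so that $\lambda=1$, and let $D^0\in[c,c+L]$. First consider a periodic schedule. We have
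\[
\omega_n=\int_0^L\Pb[D^0>c+u]\Big(1-\prod_{j\ge1}\Fb\big(c+u-(l_{n+j}-l_n)\big)\Big)du .
\]
Fix $u$, let $\phi=\Pb[D^0\le c+u]$, and let $k$ be the number of $j\ge1$ with $l_{n+j}-l_n\le u$. By the convexity of $z\mapsto z^k$, the integrand is at most
\[
1-\big[\phi+(1-\phi)(1-p\phi)^k\big]\ \le\ 1-\big[1-p\phi(1-\phi)\big]^k\ \le\ 1-\rho^k=\frac p4\sum_{j=1}^k\rho^{j-1}.
\]
Hence $\omega_n\le\frac p4\sum_{j\ge1}\rho^{j-1}(L-(l_{n+j}-l_n))^+$. By Lemma~\ref{lem:window}, the last sum in (\ref{eq:area}) is nonnegative.

Now take $\pi\in\Pi$, and let
\[
R(T)=\int_0^TA(t)\,dt=\int_0^T\big(\min(\tau(a),T)-a\big)\,da .
\]
Keep the updates in $(0,T]$ with their delays, add $K=\lceil\sqrt T\rceil$ updates at time $T$, and repeat the pattern with period $T$, using fresh delays. Let $T+Z$ be the first reception time among the added updates at $T,2T,\ldots$. Then $Z$ is independent of the original system, and
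\[
\Eb[Z]\le c+L+\frac{Tq^K}{1-q^K}\le C
\]
for a constant $C$ that does not depend on $T$.

For $a\in(0,T)$, the periodic version of $\tau(a)$ is at most the original $\tau(a)$ if $\tau(a)\le T$, and it is always at most $T+Z$. The set of $a\in(0,T)$ with $\tau(a)>T$ has length $A(T)$, and $A(T)^2\le2R(T)$. Applying (\ref{eq:area}) conditionally on $\{l_n\}$ and taking expectations gives
\[
\Eb[R(T)]+C\sqrt{2\Eb[R(T)]}\ \ge\ \frac{2-p}{2p}\big(2T-\Eb[M(T)]-K\big)+T\,\Eb[D^0].
\]
Since $\Eb[M(T)]\le E_0+T$, the claim follows on dividing by $T$ and letting $T\to\infty$.
\end{Proof}

\section{Optimal Online Status Updating}

\begin{Definition}[Best-Effort Updating]
The best-effort version of a periodic schedule sends an update at each positive scheduled epoch at which the battery is not empty, and skips the other epochs. BU updating~\cite{wu} is the best-effort version of $l_n=n/\lambda$.
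\end{Definition}

These policies are online, and BU needs no knowledge of the channel.

\begin{Lemma}\label{lem:be}
The best-effort version of a periodic schedule of rate $\lambda$ has $J_g=\int V(s)\,dg(s)$ for every penalty $g$.
\end{Lemma}
\begin{Proof}
If an epoch $t$ is skipped, all energy harvested so far has been spent. So the number of epochs skipped in $(0,t]$ is at most $\lambda t+N-E(t)$. By Doob's maximal inequality, the expected number skipped in $(0,T]$ is $O(\sqrt T)$. A skipped epoch affects the event $\{A(t)>s\}$ only for $t$ in an interval of length $s$. Hence $V_T(s)\to V(s)$.

To pass to the integral, choose $y_0$ with $F(y_0)>0$ and let $t>s>y_0$. The interval $[t-s,t-y_0]$ contains $k=\lfloor(s-y_0)/(2P)\rfloor$ disjoint blocks of length $2P$. If energy arrives in the first half of a block, at least one update is sent in that block, and it is received by time $t$ with probability at least $F(y_0)$. Therefore
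\[
\Pb[A(t)>s]\le\big(1-(1-e^{-\lambda P})F(y_0)\big)^k .
\]
For $t\le s$ the probability is zero. So $V_T(s)$ decays exponentially in $s$, uniformly in $T$, and dominated convergence applies.
\end{Proof}

\begin{Definition}[Universal Optimality]
BU is universally optimal for $D$ if it solves (\ref{eq:opt}) for every penalty $g$ and every $\lambda>0$.
\end{Definition}

Lemmas~\ref{lem:reduce}, \ref{lem:ifr} and~\ref{lem:be} together prove the main theorem.

\begin{Theorem}\label{thm:ifr}
If $D$ is IFR, then BU is universally optimal. The minimum in (\ref{eq:opt}) is $\int\Vu(s)\,dg(s)$, and the minimum average AoI is $\Delta_{\rm u}$. More generally, for any $D$, with or without losses, BU minimizes the violation probability of every deadline $s$ such that $\Lambda$ is convex on $(-\infty,s)$.
\end{Theorem}

If $D^0$ varies by less than $1/\lambda$, the updates of the uniform schedule never overtake each other, and (\ref{eq:Vu}) gives $\Delta_{\rm u}=\frac{2-p}{2p\lambda}+\Eb[D^0]$. Lemmas~\ref{lem:jitter} and~\ref{lem:be} therefore yield the following.

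\begin{Theorem}\label{thm:jitter}
Let $0<p\le1$, and let $D^0$ have any law on an interval of length at most $(\sqrt{15}-3)/\lambda$. Then BU minimizes the average AoI over $\Pi$, and the minimum is $\frac{2-p}{2p\lambda}+\Eb[D^0]$.
\end{Theorem}

For all other laws, the excess average AoI of BU is bounded.

\begin{Theorem}\label{thm:gap}
For every $D$ with $p>0$, the average AoI of BU exceeds the infimum over $\Pi$ by at most $1/(2\lambda)$.
\end{Theorem}
\begin{Proof}
Let $W(s)=\exp(-\lambda\int_0^s\Lambda)$. Jensen's inequality in (\ref{eq:V}) gives $V_*\ge W$, so every policy has average AoI at least $\int_0^\infty W$. Since $\Lambda$ is nondecreasing,
\[
\Pb\Big[\min_{j\ge0}\Big(\frac j\lambda+D_j\Big)>s\Big]=\exp\Big(-\sum_{j\ge0}\Lambda\Big(s-\frac j\lambda\Big)\Big)\le W(s).
\]
Thus $\Delta_{\rm u}\le\frac1{2\lambda}+\int_0^\infty W$.
\end{Proof}

\section{When Uniform Updating Is Not Optimal}

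We now examine the hypotheses of Theorems~\ref{thm:ifr} and~\ref{thm:jitter}. By Lemma~\ref{lem:be}, a periodic schedule of rate $\lambda$ that beats the uniform schedule yields an online policy that beats BU.

For real $b<d$ with $d>0$ and $\Fb(b)>0$, let $D^{b,d}$ have the law of $\min(D,d)$ given $D>b$. The truncation corresponds to a reliable backup path with fixed latency $d$.

\begin{Theorem}\label{thm:char}
$D$ is IFR if and only if BU is universally optimal for every $D^{b,d}$.
\end{Theorem}
\begin{Proof}
The function $\Lambda$ of $D^{b,d}$ is $(\Lambda(y)-\Lambda(b))^+$ for $y<d$, and $\infty$ otherwise. It is convex if $D$ is IFR, and then Theorem~\ref{thm:ifr} applies.

For the converse, let $d_{\max}=\sup\{y:\Fb(y)>0\}$. Take $0\le y<d<d_{\max}$ such that $\Fb$ is differentiable at $d$. Put
\[
x=d-y,\qquad b=y-x/2,\qquad s=d+x-\delta,\qquad 0<\delta<x/2 .
\]
Under the delay $D^{b,d}$, compare the uniform schedule with gap $x$ to the schedule whose gaps alternate between $x+\delta$ and $x-\delta$.

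The product in (\ref{eq:V}) vanishes unless the first update after $a$ is at a distance $x-\delta+r$ with $r>0$. In that case only the first two updates give factors different from one, because $d-2x<b$. For the uniform schedule, $r\in(0,\delta)$ in each gap. For the alternating schedule, $r\in(0,2\delta)$ in each long gap, and the short gaps contribute nothing. Optimality of BU therefore implies
\begin{equation}\label{eq:test}
\int_0^{2\delta}\Fb(d-r)\Fb(y+\delta-r)\,dr\ \ge\ 2\int_0^\delta\Fb(d-r)\Fb(y-r)\,dr .
\end{equation}

Let $\delta\to0$. Since $\Fb(d-r)=\Fb(d)+O(\delta)$ and $\Fb(d)>0$, (\ref{eq:test}) gives $\int_0^\delta[\Fb(y-r)-\Fb(y+r)]\,dr=O(\delta^2)$. Hence $\Pb[|D-y|<\delta]=O(\delta)$. This holds for every $y\in[0,d_{\max})$, because $\Fb$ is differentiable almost everywhere. A singular measure has infinite symmetric derivative almost everywhere with respect to itself~\cite[Thm.~7.15]{rudin}. So the law of $D$ is absolutely continuous on $(-\infty,d_{\max})$.

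If $\Fb$ is also differentiable at $y$, then (\ref{eq:test}) divided by $\Fb(d)\Fb(y)$ reads
\[
2\delta+2\delta^2\Lambda'(d)\ \ge\ 2\delta+\delta^2\big(\Lambda'(d)+\Lambda'(y)\big)+o(\delta^2).
\]
Thus $\Lambda'(d)\ge\Lambda'(y)\ge0$, while $\Lambda'=0$ on $(-\infty,0)$. So on $(-\infty,d_{\max})$, $\Lambda$ is locally absolutely continuous and its derivative is nondecreasing on a set of full measure. It is infinite from $d_{\max}$ on. Hence it is convex.
\end{Proof}

\begin{Theorem}\label{thm:lossy}
Let $0<p<1$, and let $D^0$ have finite moments of all orders. Then BU is universally optimal if and only if $D^0$ is constant.
\end{Theorem}
\begin{Proof}
Suppose $D^0=c$. For $s\le c$ we have $V(s)=1$. For $s>c$, $V(s)$ is the average of $q^k$, where $k$ is the number of updates in $(a,a+s-c]$. This integer has mean $\lambda(s-c)$, and under the uniform schedule it takes at most two adjacent values. Jensen's inequality for the piecewise linear interpolation of $k\mapsto q^k$ gives $V\ge\Vu$. Lemmas~\ref{lem:reduce} and~\ref{lem:be} then give universal optimality.

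Suppose $D^0$ is not constant. Subtracting a constant from the delay only shifts the deadline, so assume that the essential infimum of $D^0$ is zero. Let $G(y)=\Pb[D^0>y]$, and put
\[
m(y)=\int_y^\infty G(u)\,du,\qquad \psi(d)=\int_0^\infty(1-G(y))\,G(y+d)\,dy\ \le\ m(d).
\]
Compare the uniform schedule with gap $x$ to the schedule whose gaps alternate between $3x/4$ and $5x/4$, at the deadline $s=5x/2$.

In both schedules, two consecutive gaps add up to $2x$, and three add up to more than $s$. Expand the product of the factors $1-F$ in (\ref{eq:V}). Only adjacent pairs and consecutive triples contribute differently in the two schedules, so
\[
x\big(V(s)-\Vu(s)\big)=\tfrac12K(3x/4)+\tfrac12K(5x/4)-K(x),
\]
where
\[
K(d)=\int_0^{s-d}F(y)F(y+d)\,dy-\int_0^{x/2}F(y)F(y+d)F(y+2x)\,dy .
\]
Substitute $F=p(1-G)$. The first integral equals $p^2[s-d-m(0)-\psi(d)+\eta_1]$, with $0\le\eta_1\le m(s-d)+m(s)$. The second equals a term that does not depend on $d$, minus $p^3[\psi(d)-\eta_2]$, with $0\le\eta_2\le m(x/2+d)+m(2x)$. For our three values of $d$, both $\eta_1$ and $\eta_2$ are at most $2m(x)$. Consequently,
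\begin{equation}\label{eq:lossy}
x\big(V(s)-\Vu(s)\big)\ \le\ p^2\Big[5m(x)-\frac q2\,\psi(3x/4)\Big].
\end{equation}

If $D^0$ is bounded, let $x$ be its essential supremum. Then $m(x)=0<\psi(3x/4)$. If $D^0$ is unbounded, use $\psi(3x/4)\ge(1-G(x/20))\,m(4x/5)$. Since $m$ is positive and decays faster than every power, $\liminf_{x\to\infty}m(x)/m(4x/5)=0$. In both cases the right side of (\ref{eq:lossy}) is negative for some $x$, and BU is not optimal at $\lambda=1/x$.
\end{Proof}

An IFR law has finite moments of all orders. So when $D^0$ is IFR, Theorems~\ref{thm:ifr} and~\ref{thm:lossy} show that BU is universally optimal exactly when $p=1$ or $D^0$ is constant.

\begin{Theorem}\label{thm:sharp}
The constant $\sqrt{15}-3$ in Theorem~\ref{thm:jitter} cannot be increased. If $\sqrt{15}-3<\ell\le1$ and $D$ equals $0$ or $\ell/\lambda$ with probability $1/2$ each, then BU does not minimize the average AoI.
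\end{Theorem}
\begin{Proof}
Let $\lambda=1$ and $b=1/\sqrt{15}$. Take a period of $N$ gaps, with $x_0=4b$, $x_1=1-b$, and all the others equal to $1+(1-3b)/(N-2)$. Then $P=N$, and $x_1$ is the only gap shorter than $\ell$. Here $p=1$, so $y_n=x_{n-1}$. Moreover $\omega_1=(\ell-1+b)/4$, and the other $\omega_n$ in the period vanish. By (\ref{eq:area}), the accumulated AoI per period, minus that of the uniform schedule, is
\[
\frac{(4b-1)^2+b^2}2-b(\ell-1+b)+\frac{(1-3b)^2}{2(N-2)}=1-\frac{\ell+3}{\sqrt{15}}+O(1/N).
\]
This is negative for large $N$.
\end{Proof}

\section{Numerical Results}

We illustrate the theorems at $\lambda=1$ by evaluating the formulas above.

First, let the delay be exponential with rate $\mu$, as in~\cite{kam13}. By Theorem~\ref{thm:ifr}, the minimum average AoI over all policies is
\[
\frac12+\sum_{k\ge1}\frac{e^{-\mu k(k-1)/2}-e^{-\mu k(k+1)/2}}{\mu k}.
\]
For $\mu=1$ this is about $1.308$. The greedy policy, which updates at every energy arrival, has violation probability $\exp(-\int_0^sF)$ and average AoI $e-1\approx1.718$.

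Next, let $D^0$ equal $0$ or $1$ with equal probability, as with two routes of different lengths. For $p=1$, BU has average AoI $1$, while alternating the gaps $5/6$ and $7/6$ gives $95/96$. For $p=1/2$, BU violates the deadline $5/2$ with probability $72/256$, while alternating the gaps $3/4$ and $5/4$ gives $71/256$.

\section{Conclusions}

We studied status updating without feedback, for an infinite battery and i.i.d.\ delays and losses. For IFR delays, uniform updating minimizes the whole long-term distribution of the AoI, and no larger class closed under conditioning and truncation has this property. With losses and finite delay moments, the property holds at all rates only for constant delays. The average AoI is still minimized by uniform updating as long as the delay varies by at most $\sqrt{15}-3$ updating intervals.

We have not identified the optimal schedule in the cases where uniform updating fails. We also do not know whether BU minimizes the average AoI when losses are combined with an unbounded IFR delay. For that case we have only the bound of Theorem~\ref{thm:gap}.

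\section*{Appendix: Proof of Lemma~\ref{lem:window}}

{\it Reduction to one window.} Let $\alpha_n=\max(v_n,0)$ and $\beta_n=\max(-v_n,0)$. Give each gap with $x_i<L$ the weight
\[
w_i=\frac{2(1+q)(\alpha_i^2+\beta_{i+1}^2)}{L-x_i}.
\]
We claim that any $r+1\ge2$ consecutive updates, relabeled $1,\ldots,r+1$, with $x_1+\cdots+x_r<L$, satisfy
\begin{equation}\label{eq:one}
\sum_{1\le n<m\le r+1}\rho^{m-n-1}py_n\ \le\ \sum_{i=1}^rw_i .
\end{equation}
Apply (\ref{eq:one}) to the updates in $[t,t+L)$, and integrate over $t$ in one period. Two updates at distance $d$ lie in the window together for a set of $t$ of measure $(L-d)^+$. So the left side integrates to the left side of (\ref{eq:window}). The right side integrates to at most $2(1+q)\sum(\alpha_i^2+\beta_{i+1}^2)=2(1+q)\sum v_n^2$. It remains to prove (\ref{eq:one}).

{\it The case $r=1$.} Let $\epsilon=1-L=4-\sqrt{15}$, so that $1+\epsilon^2=8\epsilon$ and $\epsilon>1/8$. Put $\eta=1+p\alpha_1$. Then $py_1\le\eta$, and $0<L-x_1=qv_1-v_2-\epsilon\le q\alpha_1+\beta_2-\epsilon$. It suffices to show that
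\[
\eta\,(q\alpha_1+\beta_2-\epsilon)\le2(1+q)(\alpha_1^2+\beta_2^2).
\]
With $\alpha=\alpha_1/\eta$ and $\beta=\beta_2/\eta$, we have $1/\eta=1-p\alpha$, and the inequality becomes
\[
(q+\epsilon p)\alpha+\beta-\epsilon\le2(1+q)(\alpha^2+\beta^2).
\]
By completing the squares, it holds if $1+(q+\epsilon p)^2\le8\epsilon(1+q)$. With $p=1-q$, the left side of this condition is convex in $q$ and the right side is affine. The condition is an equality at $q=0$ and reads $2\le16\epsilon$ at $q=1$. So it holds on $[0,1]$.

{\it The case $r\ge2$: linearization.} Define
\[
[k]=\sum_{j=0}^{k-1}q^j,\qquad B_k=\sum_{i,j\ge0,\ i+j<k}\rho^iq^j,\qquad
c_k=4q[k]+pB_k,\qquad S_k=4\sum_{i=1}^k[i]-B_k .
\]
By the recursions following (\ref{eq:y}), the left side of (\ref{eq:one}) equals $B_r(1+pv_1)+p\sum_{i=1}^rB_{r-i}x_i$, and
\[
\sum_{i=1}^rv_{i+1}=q[r]v_1-\sum_{i=1}^r[r+1-i](1-x_i).
\]
For $c\ge0$, real $z$ and $x<L$,
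\[
\frac{2(1+q)(z^+)^2}{L-x}\ \ge\ cz-\frac{c^2(L-x)}{8(1+q)} .
\]
Apply this to the term in $\beta_{i+1}$ of each $w_i$ with $c=4$, and to the term in $\alpha_1$ of $w_1$ with $c=c_r$. Drop the other terms of the $w_i$. Then $v_1$ cancels, and the right side of (\ref{eq:one}) minus the left side is at least
\[
S_r-\sum_{i=1}^rx_i\big(4[r+1-i]+pB_{r-i}\big)-\frac2{1+q}\sum_{i=1}^r(L-x_i)-\frac{c_r^2(L-x_1)}{8(1+q)} .
\]
This is affine on the simplex $x_i\ge0$, $\sum x_i\le L$. The coefficient of $x_2$ is negative, and is no larger than those of $x_3,\ldots,x_r$. So the minimum is attained at the vertex $x_1=L$ or at the vertex $x_2=L$. Since $L<7/8$ and $2/(1+q)\le2-q$, it suffices to prove, for all $r\ge2$,
\begin{align}
S_r&\ge\tfrac78\Big\{(r-1)(2-q)+4[r]+pB_{r-1}\Big\},\label{eq:I}\\
S_r&\ge\tfrac78\Big\{(r-1)(2-q)+4[r-1]+pB_{r-2}+\frac{c_r^2}{8(1+q)}\Big\}.\label{eq:II}
\end{align}
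We use induction on $r$.

{\it Base case $r=2$.} Here $B_0=0$, $B_1=1$, $B_2=(7+5q)/4$ and $S_2=(25+11q)/4$. The braces in (\ref{eq:I}) equal $7+2q$. Also $c_2=(7+14q+11q^2)/4\le2(1+q)^2$, so
\[
\frac{c_2^2}{8(1+q)}\le\frac{(1+q)^3}2\le\frac{1+7q}2 ,
\]
and the braces in (\ref{eq:II}) are at most $(13+5q)/2$. Both inequalities follow by comparing coefficients.

{\it Step from $r$ to $r+1$.} For $k\ge1$, we have $B_k-B_{k-1}=\sum_{i+j=k-1}\rho^iq^j\le[k]$, and hence $p(B_k-B_{k-1})\le1-q^k$. Since $\rho^r\le\rho^2\le1-7p/16$, we also have
\begin{equation}\label{eq:dB}
B_{r+1}-B_r\le[r+1]-\tfrac7{16}p,\qquad S_{r+1}-S_r\ge3[r+1]+\tfrac7{16}p .
\end{equation}
The braces in (\ref{eq:I}) increase by at most $3+3q^r\le3[r+1]$, which settles (\ref{eq:I}).

The braces in (\ref{eq:II}) increase by at most $3-q+3q^{r-1}+\Gamma\le3+2q+\Gamma$, where
\[
\Gamma=\frac{(c_{r+1}-c_r)(c_{r+1}+c_r)}{8(1+q)} .
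\]
Put $z=q^{(r+1)/4}$. By (\ref{eq:dB}), $0\le c_{r+1}-c_r\le1+3z^4-\frac7{16}p^2$. Next,
\[
pB_k=\sum_{i=0}^{k-1}\rho^i(1-q^{k-i})\le4[k](1-\rho^k).
\]
Bernoulli's inequality gives $\rho^4\ge q$, so $\rho^k\ge z$ for $k\le r+1$. For these $k$,
\[
c_k\le4[k](1+q-z)\le4[k](1+q)(1-z/2).
\]
Let $R=([r]+[r+1])/2=[r+1]-q^r/2$, so that $1\le R\le r+1/2$. The AM--GM inequality $4z^3\le1+3z^4$ gives $(1+3z^4)(1-z/2)\le1+z^4\le1+q^r$. Therefore
\[
\Gamma\ \le\ \big(1+3z^4-\tfrac7{16}p^2\big)\big(1-\tfrac z2\big)R\ \le\ (1+q^r)R-\tfrac7{32}p^2\ \le\ [r+1]+rq^r-\tfrac7{32}p^2 .
\]
So the increase of the left side of (\ref{eq:II}), minus the increase of the right side, is at least
\[
\tfrac{17}8[r+1]-\tfrac78rq^r+\tfrac7{16}p-\tfrac78(3+2q)+\tfrac3{16}p^2 .
\]
Finally, $[r+1]\ge1+q+q^2+(r-2)q^r$ and $rq^r\le2q^2+(r-2)q^r$. The last display is thus at least $(2-7q+9q^2)/16$, which is positive because $7^2<4\cdot2\cdot9$. This proves (\ref{eq:II}), and with it the lemma. \hfill$\blacksquare$

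\end{document}
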